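# Relationship Privacy without Couplings: Short Proofs for Queries with Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the two main results of Rastogi, Hay, Miklau and Suciu (PODS 2009). One result identifies ε-indistinguishability with adversarial privacy against planar, total log-submodular priors. The known route to it passes through negative association and then a matching or coupling theorem. We show that neither is needed: the induction of Feder and Mihail, usually applied to monotone events, works directly on the likelihood of an output.

The same inequality, together with one moment computation, proves the other result, that polylogarithmic noise suffices for stable join queries. We keep the original constants and use no concentration theorem beyond Markov's inequality. For this result the noisy answer must be rounded into the range of the query, and we show that the statement is false otherwise.

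**Categories and Subject Descriptors:** H.2.8 [Database Management]: Statistical databases; G.3 [Probability and Statistics]

**General Terms:** Security, Theory

**Keywords:** adversarial privacy, differential privacy, negative correlation, joins

## 1. INTRODUCTION

Privacy can be defined by comparing an algorithm's behavior on neighboring databases, or by comparing an observer's beliefs before and after the output. When tuples are independent, Bayes' rule connects the two views. When they are correlated, learning one tuple shifts the observer's beliefs about all the others, and this shift has to be controlled.

Rastogi et al. [12] controlled it for a class of priors called $\mathcal{PTLM}$. They showed that privacy against this class coincides with ε-indistinguishability [1].

### Application: Counting patterns in a network

One edge in a graph with $m$ nodes can lie in $m-2$ triangles, so noise calibrated to the worst case can overwhelm a triangle count. An observer who knows few edges, and considers each other edge unlikely, gives such graphs little weight. The algorithm of [12] exploits this to answer many join queries with noise polylogarithmic in $m$.

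The analysis in [12] rests on the theory of balanced matroids and on an extension of Vu's concentration inequalities [15] to dependent variables. This paper replaces both.

▶ We prove a comparison inequality for conditioning on one tuple, by a single induction. The equivalence theorem follows by Bayes' rule. Sections 3.1 and 3.2 contain the entire proof.

▶ We derive the privacy of the algorithm from the same inequality and an elementary count of query valuations.

▶ We obtain protection against negative leakage for every stable query, with no additional noise.

Section 2 states the theorems and Section 3 proves them. Section 4 treats negative leakage and rounding. Section 5 describes earlier work and what we take from it.

## 2. MAIN RESULTS

The definitions and both theorems in this section are due to [12]. Our contribution is the proofs.

### 2.1 Background

Let $D$ be a domain of size $m\ge2$, and let Tup be the finite set of possible tuples over $D$. An *instance* is a set $I\subseteq\mathrm{Tup}$. We write $I+t$ for $I\cup\{t\}$ and $I-t$ for $I\setminus\{t\}$. We also write

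$$I\sim J\quad\text{if}\quad |I|=|J|\ \text{ and }\ |I\setminus J|\le1 .$$

A *query* $q$ is a conjunctive query with disequalities. It has $g$ subgoals and $v$ variables, each of which occurs in some subgoal. A *valuation* $\varphi$ maps the variables into $D$ and respects the disequalities. It turns the subgoals into a set of tuples $\varphi(q)$. The answer $q(I)$ counts the assignments to the head variables that extend to a valuation with $\varphi(q)\subseteq I$. Thus $q(I)\in\{0,\dots,m^v\}$.

Logarithms may be taken to base $e$ or base 2. As in [1], $\mathrm{Lap}(b)$ has density proportional to $e^{-|y|/b}$.

### 2.2 Algorithm

The algorithm uses the constants

$$\lambda=\bigl(8(v+1)g^2\log m\bigr)^{g-1},\qquad p=g/m .$$

Its privacy parameters are $\epsilon>0$ and $\gamma\ge p$, the latter so that $p/\gamma$ is a probability.

**Algorithm 2.1** Output perturbation [12]

1. With probability $p/\gamma$, return a uniform element of $\{0,\dots,m^v\}$.
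2. Otherwise return $q(I)+\mathrm{Lap}(\lambda/\epsilon)$, rounded to the nearest element of $\{0,\dots,m^v\}$.

The pseudocode in [12] does not mention rounding. Without it, an output outside $\{0,\dots,m^v\}$ reveals which step was taken, and privacy can fail (Section 4.2). Rounding at most doubles the error.

### 2.3 Adversarial Privacy

An *adversary* is a distribution $P$ on instances. Inside probabilities, $t$ denotes the event $t\in I$ and $\neg t$ its complement. For an algorithm $A$ and an output $O$, define the *likelihood* $\ell(I)=\Pr[A(I)=O]$. If the output is continuous, $O$ may be any measurable set of outputs. Whenever $\mathbb E[\ell]>0$, the adversary's posterior is

$$P(t\mid O)=\frac{\mathbb E[\ell\,\mathbf 1_t]}{\mathbb E[\ell]},\tag{1}$$

with expectations taken over $I$ drawn from $P$.

**Definition 2.1 (Adversarial privacy).** *$A$ is $(\epsilon,\gamma)$-adversarially private against a class of adversaries if $P(t\mid O)\le e^\epsilon P(t)+\gamma$ for every $P$ in the class, every tuple $t$, and every $O$ of positive probability. We omit $\gamma$ when it is 0.*

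**Definition 2.2 ($\mathcal{PTLM}$).** *An adversary $P$ is planar if all instances in its support have the same size. It is total log-submodular if the marginals $P_Q(S)=P(I\cap Q=S)$ satisfy*

$$P_Q(S)\,P_Q(S')\ \ge\ P_Q(S\cap S')\,P_Q(S\cup S')\tag{2}$$

*for all $S,S'\subseteq Q\subseteq\mathrm{Tup}$. The class $\mathcal{PTLM}$ consists of the adversaries with both properties.*

An adversary is *$(\delta,k)$-bounded* if at most $k$ tuples have $P(t)=1$ and all others have $P(t)<\delta$. The first theorem concerns *stable* queries, a syntactic class recalled in Section 3.3.

**Theorem 2.3 (Privacy; [12, Theorem 2.6]).** *Let $\delta=(\log m)/m$ and $k=\log m$. For every stable query, Algorithm 2.1 is $(\epsilon,\gamma)$-adversarially private against the $(\delta,k)$-bounded $\mathcal{PTLM}$ adversaries.*

### 2.4 Adversarial Privacy vs. Indistinguishability

**Definition 2.4 (Indistinguishability).** *$A$ is $\epsilon$-indistinguishable if the likelihood of every output satisfies $\ell(I)\le e^\epsilon\ell(J)$ whenever $I\sim J$.*

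**Theorem 2.5 (Equivalence; [12, Theorem 2.12]).** *For every $\epsilon>0$, an algorithm is $\epsilon$-indistinguishable if and only if it is $\epsilon$-adversarially private against $\mathcal{PTLM}$.*

### 2.5 Discussion

The hard direction of Theorem 2.5 leads from indistinguishability to privacy. The shortest earlier route we know is assembled from the literature on negative dependence, and it has five steps:

1. Condition (2) gives pairwise negative correlation under conditioning [8].
2. The Feder–Mihail induction makes each tuple negatively correlated with every increasing event in the other tuples [2, 10].
3. Strassen's theorem [14], or max-flow min-cut, turns this into a monotone coupling of the other tuples given $t$ and given $\neg t$.
4. Planarity forces the coupled instances to differ by one exchange [11, proof of Proposition 2.2].
5. Bayes' rule bounds the posterior.

We keep steps 1 and 5. We replace steps 2–4 by one induction, about as long as step 2 alone. This is possible because, for a planar prior, the inductive step makes no use of monotonicity. The hypothesis on the function matters only in the base case, and there every instance in the support is within one exchange of the unique instance containing $t$.

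**Table 1: Ingredients of the proofs.**

| Result | As outlined in [12] | Here |
|---|---|---|
| Equivalence | Identification of $\mathcal{PTLM}$ with planar conditional negative association; expansion of balanced matroids | Lemma 3.2 |
| Sensitivity bound | Vu's inequalities, extended to $\mathcal{PTLM}$ | Lemma 3.4 and Markov's inequality |

## 3. TECHNICAL RESULTS

We first prove the comparison inequality and deduce the equivalence. We then turn to stable queries and the algorithm.

### 3.1 Conditioning on a Tuple

We borrow a term from Feder and Mihail [2].

**Definition 3.1 (Balanced).** *A planar adversary $P$ is balanced if*

$$P(s,t\mid C)\le P(s\mid C)\,P(t\mid C)\tag{3}$$

*for all tuples $s\ne t$ and all events $C=\{I\cap Q=S\}$ of positive probability.*

By definition, conditioning on the presence or absence of a tuple preserves balance.

*Every $\mathcal{PTLM}$ adversary is balanced.* If $s$ or $t$ lies in $Q$, then (3) is an equality. Otherwise, apply (2) to the subsets $S+s$ and $S+t$ of $Q+s+t$. This gives

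$$P(s,\neg t\mid C)\,P(\neg s,t\mid C)\ \ge\ P(\neg s,\neg t\mid C)\,P(s,t\mid C),$$

which is a rearrangement of (3).

**Lemma 3.2 (Comparison).** *Let $f,h$ be real functions on instances such that $f(I)\le h(J)$ whenever $I\sim J$. If $P$ is balanced and $P(t)>0$, then*

$$\mathbb E[f\mid t]\le\mathbb E[h].$$

*Proof.* We use induction on the size of the support of $P$. By (3), $P(s\mid t)\le P(s)$ for all $s\ne t$. Call a tuple $s$ *undecided* if $0<P(s\mid t)<1$.

Suppose no tuple is undecided. Then exactly one instance $I$ in the support contains $t$. Each $s\in I-t$ has $P(s)\ge P(s\mid t)=1$. So every $J$ in the support contains $I-t$, and $I\sim J$ by planarity. Hence $\mathbb E[f\mid t]=f(I)\le\mathbb E[h]$.

Now suppose some tuple is undecided. Since $|I|$ is constant,

$$\sum_{s}\operatorname{Cov}(f,\mathbf 1_s\mid t)=\operatorname{Cov}\bigl(f,|I|\ \big|\ t\bigr)=0 .$$

Only undecided tuples contribute to this sum, so one of them has a nonnegative term. For that tuple $s$ we have $\mathbb E[f\mid t,s]\ge\mathbb E[f\mid t,\neg s]$. Therefore

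$$\begin{aligned}
\mathbb E[f\mid t]&=P(s\mid t)\,\mathbb E[f\mid t,s]+P(\neg s\mid t)\,\mathbb E[f\mid t,\neg s]\\
&\le P(s)\,\mathbb E[f\mid t,s]+P(\neg s)\,\mathbb E[f\mid t,\neg s]\\
&\le P(s)\,\mathbb E[h\mid s]+P(\neg s)\,\mathbb E[h\mid\neg s]\ =\ \mathbb E[h].
\end{aligned}$$

The first inequality moves weight to the larger of the two expectations. The second is the induction hypothesis for $P(\cdot\mid s)$ and $P(\cdot\mid\neg s)$. Both are balanced, have smaller support than $P$, and give $t$ positive probability. ∎

### 3.2 Proof of the Equivalence (Theorem 2.5)

Let $A$ be $\epsilon$-indistinguishable and let $P\in\mathcal{PTLM}$. We may assume $P(t)>0$. Lemma 3.2 with $f=\ell$ and $h=e^\epsilon\ell$ gives

$$P(t\mid O)=P(t)\,\frac{\mathbb E[\ell\mid t]}{\mathbb E[\ell]}\le e^\epsilon P(t).$$

For the converse we use, as [12] does, an adversary who is unsure of only one tuple. Let $I\sim J$ be distinct, let $t\in I\setminus J$, and put $P(I)=a$ and $P(J)=1-a$, where $0<a<1$.

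This $P$ is planar, and it satisfies (2). If $S$ and $S'$ are nested, the two sides of (2) agree. If not, the sizes of $S\cap S'$ and $S\cup S'$ differ by at least two. The sizes of $I\cap Q$ and $J\cap Q$ differ by at most one, so the right side of (2) is zero.

Let $A$ be $\epsilon$-adversarially private against $\mathcal{PTLM}$, and fix an output. If $\ell(I)=0$, then $\ell(I)\le e^\epsilon\ell(J)$ trivially. Otherwise

$$\frac{a\,\ell(I)}{a\,\ell(I)+(1-a)\,\ell(J)}=P(t\mid O)\le e^\epsilon a .$$

Thus $\ell(I)\le e^\epsilon\bigl(a\,\ell(I)+(1-a)\,\ell(J)\bigr)$, and letting $a\to0$ gives $\ell(I)\le e^\epsilon\ell(J)$. ∎

### 3.3 Stable Queries

A *homomorphic image* of a query is obtained by substituting variables or constants of the query for its variables, without identifying the two sides of a disequality. Subgoals that become equal are merged. A query is *dense* if each of its homomorphic images has at least as many subgoals as variables.

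To *differentiate* a query at a subgoal, replace the variables of that subgoal by constants throughout the query, and then delete the subgoal. The constants may be old or fresh. (In [12] the fresh ones come from a pool of dummy symbols. Their names do not affect density.)

**Definition 3.3 (Stable [12]).** *A query is stable if every query obtained from it by differentiating one or more times is dense.*

Let $\Phi_t$ be the set of valuations $\varphi$ with $t\in\varphi(q)$. Stability enters our proof only through the following count.

**Lemma 3.4 (Counting).** *If $q$ is stable, $\delta>0$ and $t\in F\subseteq\mathrm{Tup}$, then*

$$\sum_{\varphi\in\Phi_t}\delta^{|\varphi(q)\setminus F|}\ \le\ g\,\bigl(|F|+g+m\delta\bigr)^{g-1}.$$

*Proof.* At the cost of a factor $g$, fix a subgoal that is sent to $t$. Order the other $g-1$ subgoals. Given $\varphi$, label each of them by the first rule that applies:

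- if its image is in $F$, the label is that tuple;
- if an earlier subgoal has the same image, the label is the first such subgoal;
- otherwise the label is *new*.

If $j$ labels are *new*, then $|\varphi(q)\setminus F|=j$. We claim that at most $m^j$ valuations share this labeling.

Differentiate $q$ at all the subgoals sent into $F$, using the constants in their images. These constants are determined by $t$ and the labeling, and the resulting query is dense. In it, identify each subgoal labeled by an earlier subgoal with that subgoal, position by position. Since $\varphi$ satisfies these equations, they never identify two distinct constants or the two sides of a disequality. We obtain a homomorphic image with at most $j$ subgoals, and hence at most $j$ variables. A valuation with the given labeling is determined by its values on these variables, which proves the claim.

So a labeling with $j$ *new* labels contributes at most $(m\delta)^j$. Each subgoal has at most $|F|+g$ possible labels other than *new*. Summing over labelings gives at most $(|F|+g+m\delta)^{g-1}$. ∎

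### 3.4 Proof of Privacy (Theorem 2.3)

The *local sensitivity* [9] of $q$ at $I$ is $LS_q(I)=\max_{J\sim I}|q(I)-q(J)|$. Following the plan of [12], we show that the adversary considers high sensitivity unlikely, and then let the uniform response hide that event.

**Proposition 3.5 (Sensitivity).** *Under the hypotheses of Theorem 2.3,*

$$P(LS_q>\lambda)\le\frac{p}{m^v+1}.$$

*Proof.* Let $X_t(I)$ count the $\varphi\in\Phi_t$ with $\varphi(q)\subseteq I+t$. Replacing $s$ by $t$ in $I$ destroys at most $X_s(I)$ answers and creates at most $X_t(I)$. Hence $LS_q\le\max_tX_t$. If $g=1$ or $v=0$, then $X_t\le1\le\lambda$ and we are done. So assume $g\ge2$ and $v\ge1$.

Let $K$ be the set of tuples of probability 1. For distinct tuples $s_1,\dots,s_i$, inequality (3) lets us drop the conditions one at a time to get $P(s_i\mid s_1,\dots,s_{i-1})\le P(s_i)$, whenever the left side is defined. By the chain rule, every set $S$ of tuples satisfies

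$$P(S\subseteq I)\le\delta^{|S\setminus K|}.\tag{4}$$

Put $L=\log m$ and $r=\lceil3(v+1)L\rceil$. Since $L>1/2$,

$$2L+2\le r\le4(v+1)L .$$

We bound the $r$-th moment of $X_t$ by the method of [7]. For $\varphi_1,\dots,\varphi_r\in\Phi_t$, set $F_0=K+t$ and $F_i=F_{i-1}\cup\varphi_i(q)$. Expanding the power and applying (4) gives

$$\mathbb E[X_t^r]\le\sum_{\varphi_1,\dots,\varphi_r\in\Phi_t}\ \prod_{i=1}^r\delta^{|\varphi_i(q)\setminus F_{i-1}|}.$$

We have $|F_0|\le L+1$ and $m\delta=L$, and each valuation adds at most $g-1$ tuples. So for $i\le r$,

$$|F_{i-1}|+g+m\delta\ \le\ 2L+2+r(g-1)\ \le\ rg .$$

Sum over $\varphi_r$, then over $\varphi_{r-1}$, and so on, applying Lemma 3.4 each time. Since $\lambda\ge(2rg^2)^{g-1}\ge2g\,(rg)^{g-1}$, we get

$$\mathbb E[X_t^r]\le\bigl(g\,(rg)^{g-1}\bigr)^r\le(\lambda/2)^r .$$

Markov's inequality and $2^3>e^2$ give $P(X_t>\lambda)\le2^{-r}\le m^{-2(v+1)}$. At most $gm^v$ tuples have $\Phi_t\ne\emptyset$. Therefore $P(LS_q>\lambda)\le g/m^{v+2}\le p/(m^v+1)$. ∎

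*Proof of Theorem 2.3.* Fix an output $O\in\{0,\dots,m^v\}$, and let $B$ be the event $LS_q>\lambda$. We may assume $P(t)>0$. The uniform response and Proposition 3.5 give

$$\mathbb E[\ell]\ \ge\ \frac{p}{\gamma\,(m^v+1)}\ \ge\ \frac{P(B)}{\gamma}.$$

A shift by at most $\lambda$ changes the density of $\mathrm{Lap}(\lambda/\epsilon)$ by a factor of at most $e^\epsilon$. Rounding and mixing with the uniform response preserve this bound. So $\ell(I)\le e^\epsilon\ell(J)$ whenever $I\notin B$ and $I\sim J$.

Lemma 3.2 therefore applies to $f=\ell\,(1-\mathbf 1_B)$ and $h=e^\epsilon\ell$. Since $\ell\le f+\mathbf 1_B$, equation (1) yields

$$P(t\mid O)\le\frac{P(t)\,\mathbb E[f\mid t]+P(B)}{\mathbb E[\ell]}\le e^\epsilon P(t)+\gamma .\qquad∎$$

## 4. EXTENSIONS

### 4.1 Negative Leakage

In [12, Section 4.3], protecting the absence of a tuple costs an extra factor of $\log m$ in the noise, and the query must be dense as well as stable. Neither requirement is needed.

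**Proposition 4.1 (Absent tuples).** *Under the hypotheses of Theorem 2.3, Algorithm 2.1 also satisfies $P(\neg t\mid O)\le e^\epsilon P(\neg t)+\gamma$.*

*Proof.* Replacing each instance by its complement in Tup preserves planarity, the relation $\sim$, and the family of events $C$ in (3). It also preserves the covariance of two tuple indicators, so it preserves balance. Applied to the complements, Lemma 3.2 gives $\mathbb E[f\mid\neg t]\le\mathbb E[h]$ whenever $P(\neg t)>0$. The last display of Section 3.4 then holds with $\neg t$ in place of $t$. ∎

### 4.2 Why Rounding Is Needed

**Proposition 4.2 (Unrounded outputs).** *Fix $\epsilon>0$ and $0<\gamma<1$. If rounding is omitted from Algorithm 2.1, then the conclusion of Theorem 2.3 fails for all large $m$.*

*Proof.* Fix $c\in D$ and let $q(x,y)=R(x,c)R(y,c)$. Then $q(I)=d^2$, where $d$ is the in-degree of $c$, and $\lambda=96\log m$. The query is stable, because each nonempty derivative has one subgoal and one variable.

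Let every $u\in D$ independently choose one tuple $R(u,w)$, with $w$ uniform in $D$. This prior is planar. Each of its marginals is a product of distributions supported on sets of size at most one. Each factor satisfies (2), and so the product does. Every tuple has probability $1/m$, so the prior is $(\delta,k)$-bounded for $m\ge3$.

Let $O$ be the event that the output exceeds $m^2$. Only the Laplace step can produce it, so $\ell(I)$ is proportional to $e^{\epsilon d^2/\lambda}$. The instance with $d=m$ has prior probability $m^{-m}$. Hence, for each fixed $0<\alpha<1$,

$$P(d\le\alpha m\mid O)\le m^m\,e^{-\epsilon(1-\alpha^2)m^2/\lambda}\longrightarrow0 .$$

By symmetry, $P(R(u,c)\mid O)=\mathbb E[d\mid O]/m\to1$. Privacy would require this to be at most $e^\epsilon/m+\gamma$. ∎

## 5. DISCUSSION & RELATED WORK

### 5.1 Recap

Both theorems follow from Lemma 3.2. For the equivalence, we apply it to the likelihood. For the algorithm, we apply it to the likelihood set to zero on instances of high sensitivity, which is why the lemma allows two different functions.

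### 5.2 Related Results

**The original proofs.** From [12] we take the statements, the idea behind the easy direction of Theorem 2.5, and the division of Theorem 2.3 into a sensitivity bound and a posterior bound. That paper defers its proofs to a full version, which we have not seen. Our comparison, and our remark on rounding, refer to the proceedings text.

**Negative dependence.** The closest earlier argument is that of Feder and Mihail [2]; see also Pemantle's account [10, Section 1.5]. The inductive step of Lemma 3.2, which splits on a coordinate positively correlated with the function, is theirs. Total log-submodularity is the hereditary negative lattice condition of [10], and its equivalence with (3) is recorded in [8, Proposition 2].

Lemma 3.2 can also be deduced from the stochastic covering property [11], so we do not claim its statement as new. Our contribution is to see that this form passes through the induction directly, which removes monotone events and couplings from the argument. Related bounds for Lipschitz functions in [3, 11] are proved through couplings.

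**Moment bounds.** Bounding a high moment by adding one copy of a pattern at a time is the method of Janson, Oleszkiewicz and Ruciński [7]. Hązła and Holenstein [6] and Harris [5] use such arguments for polynomials in variables that are not fully independent. Lemma 3.4 supplies the estimate this method needs for stable queries.

**Privacy under correlation.** Song, Wang and Chaudhuri [13] derive privacy from couplings of conditional distributions. Ghosh and Kleinberg [4] bound the inferences that differential privacy permits under positively affiliated or weakly dependent priors.

### 5.3 Open Questions and Future Work

Our proofs use balance only as a sufficient condition, and they do not settle the maximality conjecture in [12, Section 3.3]. It would also be useful to have a version of Lemma 3.2 for priors that satisfy (3) only approximately, with a loss that does not grow with the depth of the induction.
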